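\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\longrightarrow}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\void}{\mathit{void}}
\newcommand{\T}{{\cal T}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{example}{\medskip\noindent{\em Example.}}{\medskip}

\title{Unsafe Environments with Computation Rules and Cumulativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dowek has shown that functional Pure type systems can be presented with
contexts that are neither ordered nor well-formed: a judgement derived in
such a context holds, with the usual rules, in a well-formed part of it. We
extend this theorem to all Pure type systems, functional or not, with
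cumulativity (products being invariant in their domain) and with computation
rules, provided reduction is confluent and preserves typing over the
well-formed part of the signature. Termination is not needed. The proof
rests on a strengthening theorem for these systems. We also show that the
result fails, already in the $\lambda\Pi$-calculus, if either confluence or
the preservation of typing is dropped.
\end{abstract}

\section{Introduction}

Consider the declarations
$$v:(\mathit{vec}~k),\quad \mathit{vec}:\nat \ra *,\quad j:(k~k),\quad
k:\nat,\quad \nat:*$$
They are listed in the wrong order and the third is meaningless. Yet no harm
comes from giving $v$ the type $(\mathit{vec}~k)$: the declarations needed
to check this type can be sorted, and that of $j$ is not among them.

\subsection{Checking a Declaration When It Is Used}

Dowek \cite{Dowek} turns this remark into a type system $\T'$, in which the
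context is arbitrary and the type of a variable is checked each time the
variable is used. He proves that $\T'$ is \emph{safe}: if it derives
$\Gamma \vdash t:A$, then the usual system $\T$ derives $\Delta \vdash t:A$
for some $\Delta \subseteq \Gamma$.

This theorem is about functional Pure type systems with $\beta$-conversion.
Its motivation, however, comes from systems with computation rules, such as
{\sc Dedukti}, where the type of a constant may be well-typed only because of
rules that are given later. The theorem does not cover these systems, nor
those with cumulative universes.

\subsection{Adding Computation Rules and Cumulativity}

The difficulty lies in the binders. Assume that the context declares $y:B$
and that we type $\lambda x:C~y$. Then $B$ is checked in a context that
contains $x:C$. Even if $x$ does not occur in $B$, this check may use a
conversion to a type in which $x$ occurs. So $y$ may be accepted although
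$B$ has no type outside the abstraction. This does happen. In Section
\ref{sec:counter}, we give two sets of computation rules for which $\T'$ is
unsafe. The first is confluent and the second preserves typing.

Our main result, Theorem \ref{main}, is that these two properties together
imply safety, for arbitrary sorts, axioms and product rules, and an arbitrary
cumulativity preorder on sorts. Cumulativity is extended to the codomains of
products only; contravariant subtyping, as in \cite{Barras}, is not treated.
The signature may be unordered and ill-formed, like the rest of the context,
and typing has to be preserved only over its largest well-formed part. When
types are compared by reducing them, confluence is needed only for the terms
that are typable over this part. Reduction need not terminate. The theorem
also gives one context $\Delta$ that works for all judgements, and the least
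set of variables needed for each of them.

The proof has two parts. For any conversion closed under substitution, safety
follows from a form of strengthening, and for semi-full systems, such as the
$\lambda\Pi$-calculus and the Calculus of constructions, the two are
equivalent (Theorem \ref{criterion}). The main work is to prove strengthening
under the hypotheses above (Theorem \ref{strengthening}). To type an
abstraction, one must give the type of its body a suitable sort. Without
unique or principal types, the sort found in a small context may differ from
the one used in a large context. Lemma \ref{key} recovers the latter, by
contracting finitely many $\beta$-redexes.

\subsection{Previous Work}

Unordered environments were considered by Sacerdoti Coen \cite{Sacerdoti}.
Geuvers, Krebbers, McKinna, and Wiedijk \cite{GKMW} label variables with
their types and drop contexts altogether. Their Theorem 19 extracts a context
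formed with exactly the hereditarily free variables, for all Pure type
systems with $\beta$-conversion. The description of the least context in
Theorem \ref{main} is theirs. Neither \cite{GKMW} nor \cite{Dowek} proves a
result for computation rules or cumulativity.

Strengthening was proved for functional Pure type systems by Geuvers and
Nederhof \cite{GN}, for the Extended calculus of constructions by Luo
\cite{Luo}, and for all Pure type systems by van Benthem Jutting
\cite{Jutting}. Ruiz Jim\'enez \cite{Ruiz} adapted the last proof to systems
with a relation between sorts. With computation rules, Blanqui
\cite[Section 4.4]{Blanqui} proved it for confluent and functional systems
and raised the question of the non-functional ones. Theorem
\ref{strengthening} answers this question, in a presentation where constants
are curried. Applied to two signatures that both satisfy our hypotheses, it
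is also an analogue of the fragment theorem of Blanqui, Dowek, Grienenberger,
Hondet, and Thir\'e \cite{BDGHT}, which concerns the $\lambda\Pi$-calculus
modulo theory.

We borrow two ideas from this literature: that of first strengthening a
judgement up to a reduction of its type, and van Benthem Jutting's
observation that the types of a term differ only in their last sort. Our
contribution is to obtain strengthening and safety when non-functionality,
cumulativity, and computation rules are all present, and to show that neither
hypothesis on the rules can be dropped.

\section{Pure Type Systems with an Arbitrary Conversion}

We fix a set ${\cal S}$ of sorts and two arbitrary relations
${\cal A} \subseteq {\cal S}^2$ and ${\cal R} \subseteq {\cal S}^3$. Terms,
taken modulo $\alpha$-equivalence, are
$$t = x~|~c~|~s~|~(x:A) \ra B~|~\lambda x:A~t~|~t~u$$
where $c$ is a constant. As in \cite{GKMW}, there is a single infinite set of
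variables. A \emph{name} $n$ is a variable or a constant. The names of a term
are its constants and its free variables.

A \emph{context} is a finite sequence of declarations $n:A$ of distinct
names, in which the types of the constants have no free variables. Its
\emph{signature} is the subsequence of its declarations of constants. We
write $\Delta \subseteq \Gamma$ if every declaration of $\Delta$ is in
$\Gamma$. The letters $\Xi$ and $\Theta$ denote possibly empty sequences of
declarations of variables, and $\Theta \ra B$ and $\lambda\Theta~t$ denote
iterated products and abstractions.

We also fix a \emph{conversion}, that is, any relation $\preceq$ on terms
closed under the simultaneous substitution of terms for variables.

\begin{definition}[The type systems $\T$ and $\T'$]
Both systems have the rules
$$\frac{\Gamma \vdash A:s_1 \quad \Gamma,x:A \vdash B:s_2}
       {\Gamma \vdash (x:A) \ra B:s_3}
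  ~\mbox{\rm (prod)}~~\langle s_1,s_2,s_3\rangle \in {\cal R}$$
$$\frac{\Gamma \vdash A:s_1 \quad \Gamma,x:A \vdash B:s_2 \quad
        \Gamma,x:A \vdash t:B}
       {\Gamma \vdash \lambda x:A~t:(x:A) \ra B}
  ~\mbox{\rm (abs)}~~\langle s_1,s_2,s_3\rangle \in {\cal R}$$
$$\frac{\Gamma \vdash t:(x:A) \ra B \quad \Gamma \vdash u:A}
       {\Gamma \vdash t~u:(u/x)B}~\mbox{\rm (app)}$$
$$\frac{\Gamma \vdash t:A \quad \Gamma \vdash B:s}{\Gamma \vdash t:B}
  ~\mbox{\rm (conv)}~~A \preceq B$$
In {\rm (prod)} and {\rm (abs)}, $x$ is neither declared in $\Gamma$ nor free
in its types. In {\rm (conv)}, the second premise may be omitted when $B$ is a
sort. The system $\T$ also has the rules
$$\frac{\langle s_1,s_2\rangle \in {\cal A}}{\vdash s_1:s_2}~\mbox{\rm (sort)}
\qquad
\frac{\Gamma \vdash A:s}{\Gamma,n:A \vdash n:A}~\mbox{\rm (start)}
\qquad
\frac{\Gamma \vdash t:A \quad \Gamma \vdash B:s}{\Gamma,n:B \vdash t:A}
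~\mbox{\rm (weak)}$$
and the system $\T'$ has instead the rules
$$\frac{\langle s_1,s_2\rangle \in {\cal A}}{\Gamma \vdash s_1:s_2}
~\mbox{\rm (sort')}
\qquad
\frac{\Gamma \vdash A:s}{\Gamma \vdash n:A}~\mbox{\rm (var')}~~n:A \in \Gamma$$
From now on, $\vdash$ denotes derivability in $\T$ and $\vdash'$ derivability
in $\T'$.
\end{definition}

The condition on $x$, which is assumed in the proofs of \cite{Dowek}, prevents
a binder from capturing an undeclared variable of $\Gamma$. The omission of a
premise in (conv) lets cumulativity reach sorts that have no type. It adds
nothing to the usual system $\T$ when $\preceq$ is $\beta$-conversion: if $A$
is convertible to a sort and distinct from it, this sort has a type by subject
reduction.

\begin{definition}[Well-formed, type, extension]
A term $B$ \emph{has a sort} in $\Gamma$ if $\Gamma \vdash B:s$ for some $s$.
It is a \emph{type of $\Gamma$} if it is a sort or has a sort in $\Gamma$. A
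context is \emph{well-formed} if the type of each of its declarations has a
sort in the context to its left. An \emph{extension} of $\Gamma$ is a
well-formed context of the form $\Gamma,\Xi$.
\end{definition}

The next two lemmas are standard \cite[Section 5.2]{Barendregt}. Their proofs,
by induction on derivations, use no property of $\preceq$ other than its
closure under substitution. Narrowing is obtained by thinning to
$\Gamma,x':C',x:C$, substituting $x'$ for $x$, and renaming.

\begin{lemma}[Structural properties]\label{basic}\mbox{}
\begin{enumerate}
\item If $\Gamma \vdash t:A$, then $\Gamma$ is well-formed, it declares the
names of $t$ and $A$, and $A$ is a type of $\Gamma$.
\item If $\Gamma$ is well-formed, then $\Gamma \vdash s_1:s_2$ for
$\langle s_1,s_2\rangle \in {\cal A}$, and $\Gamma \vdash n:A$ for $n:A$ in
$\Gamma$.
\item (Thinning) If $\Delta \vdash t:A$, $\Delta \subseteq \Gamma$, and
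$\Gamma$ is well-formed, then $\Gamma \vdash t:A$.
\item (Substitution) If $\Gamma,x:C,\Xi \vdash t:A$ and $\Gamma \vdash u:C$,
then $\Gamma,(u/x)\Xi \vdash (u/x)t:(u/x)A$.
\item (Narrowing) If $\Gamma,x:C \vdash t:A$, $\Gamma \vdash C':s$, and
$C' \preceq C$, then $\Gamma,x:C' \vdash t:A$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Inversion]
If $\Gamma \vdash t:T$, then there is a chain
$T_0 \preceq \dots \preceq T_k = T$, with $k \geq 0$ and $\Gamma \vdash t:T_i$
for all $i$, such that
\begin{itemize}
\item if $t$ is a sort, then $\langle t,T_0\rangle \in {\cal A}$,
\item if $t$ is a name, then $t:T_0$ is in $\Gamma$,
\item otherwise, $\Gamma \vdash t:T_0$ follows from derivable premises by
{\rm (prod)}, {\rm (abs)}, or {\rm (app)}, the bound variable being any
variable not declared in $\Gamma$.
\end{itemize}
\end{lemma}

\section{Strengthening}

\subsection{Regular Contexts}

In this section, we fix a preorder $\leq$ on sorts and a \emph{reduction}
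$\lra$. By this we mean a relation that contains $\beta$-reduction, is closed
under substitution and under the term constructors, leaves sorts irreducible,
and reduces a product only by reducing one of its two components. The main
example is the relation generated by $\beta$ and a set of \emph{computation
rules} $c~l_1 \dots l_k \lra r$.

A \emph{reduct} of $t$ is a term $t'$ such that $t \lra^* t'$. We write
$A \downarrow B$ if $A$ and $B$ have a common reduct. A term is
\emph{confluent} if any two of its reducts have a common reduct.

\begin{definition}[Cumulativity]
We write $A \sqsubseteq B$ if either $A = B$, or $A = \Theta \ra s$ and
$B = \Theta \ra s'$ with $s \leq s'$. We write $A \lhd B$ if
$A' \sqsubseteq B'$ for some reducts $A'$ of $A$ and $B'$ of $B$. The relation
$\approx$ is defined like $\lhd$, without the condition $s \leq s'$.
\end{definition}

Thus ${\downarrow} \subseteq {\lhd} \subseteq {\approx}$ and $\approx$ is
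symmetric. If $\leq$ is equality, then $\lhd$ is $\downarrow$.

\begin{lemma}\label{rel}
The following hold for $\lhd$, and also for $\approx$.
\begin{enumerate}
\item The relation is closed under substitution and never relates a product
and a sort.
\item $(x:C') \ra D' \lhd (x:C) \ra D$ if and only if $C' \downarrow C$ and
$D' \lhd D$.
\item If $V \lhd (x:C) \ra D$, then $V$ has a reduct $(x:C') \ra D'$ with
$D' \lhd D$.
\item If $A \lhd B$, $B \lhd C$, and $B$ is confluent, then $A \lhd C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first three items follow from the definitions, as sorts are irreducible
and products reduce componentwise. For the same reason, if $E \sqsubseteq F$
and one of these terms is reduced, the other can be reduced so that the
relation still holds. For the last item, take reducts $A' \sqsubseteq B_1$ of
$A$ and $B$, reducts $B_2 \sqsubseteq C'$ of $B$ and $C$, and a common reduct
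$B_3$ of $B_1$ and $B_2$. Then $A'$ and $C'$ have reducts such that
$A'' \sqsubseteq B_3 \sqsubseteq C''$, and $\sqsubseteq$ is transitive. The
relation $\approx$ is the case where $\leq$ relates all sorts.
\end{proof}

\begin{definition}[Regular]
A well-formed context is \emph{regular} if, in each of its extensions
$\Gamma$,
\begin{itemize}
\item[\rm (R1)] if $\Gamma \vdash t:A$ and $t \lra t'$, then
$\Gamma \vdash t':A$,
\item[\rm (R2)] if $\Gamma \vdash t:A$, then $t$ is confluent,
\item[\rm (R3)] if $A$ and $B$ are types of $\Gamma$, then $A \preceq B$ if
and only if $A \lhd B$.
\end{itemize}
\end{definition}

If the conversion is taken to be $\lhd$ itself, (R3) is trivial and regularity
constrains typable terms only. The other common choice is the \emph{standard
conversion}, the preorder generated by $\lra$, its converse, and
$\sqsubseteq$. When $\leq$ is equality, it is the equivalence generated by
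$\lra$.

We say that computation rules \emph{preserve typing over $\Delta$} if, for
every instance $l \lra r$ of a rule and every extension $\Gamma$ of $\Delta$,
$\Gamma \vdash l:A$ implies $\Gamma \vdash r:A$.

\begin{lemma}[Sufficient conditions]\label{sufficient}
Let $\lra$ be generated by $\beta$ and computation rules that preserve typing
over a well-formed context $\Delta$. Let $\preceq$ be the standard conversion.
\begin{enumerate}
\item If $(x:C) \ra D \preceq (x:C') \ra D'$ always implies $C' \preceq C$ and
$D \preceq D'$, then {\rm (R1)} holds in the extensions of $\Delta$.
\item If all terms are confluent, then $\Delta$ is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item is the usual proof of subject reduction, by induction on $t$.
By inversion, it is enough to give $t'$ the type $T_0$. For a computation rule
applied at the root, this is the hypothesis. If $t = (\lambda x:C~u)~v$ and
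$t' = (v/x)u$, two inversions give $\Gamma,x:C \vdash u:D$,
$\Gamma \vdash v:C'$, $(x:C) \ra D \preceq (x:C') \ra D'$, and
$T_0 = (v/x)D'$. So $\Gamma \vdash v:C$, and we conclude by substitution and
(conv). If an immediate subterm is reduced, we apply the induction hypothesis
to it, use narrowing if it is the domain of a binder, and apply the same
typing rule again. The type obtained is a reduct of $T_0$, and we conclude by
(conv).

For the second item, $\lhd$ is transitive by Lemma \ref{rel}, hence equal to
$\preceq$. This gives (R3) and, by Lemma \ref{rel} again, the hypothesis of
the first item.
\end{proof}

We use the following facts without further mention. An extension of a regular
context is regular. In a regular context, types are confluent and their
reducts are types. So $\lhd$ and $\approx$ can be composed whenever the middle
term is a type of a regular context. In particular, inversion yields
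$T_0 \lhd T$. Finally, by (R3), the rule (conv) and narrowing can be used with
$\lhd$ in place of $\preceq$.

\begin{lemma}[Uniqueness up to the last sort]\label{unique}
If $\Gamma$ is regular, $\Gamma \vdash t:T$, and $\Gamma \vdash t:T'$, then
$T \approx T'$.
\end{lemma}

\begin{proof}
By induction on $t$. Inversion gives types $T_0 \lhd T$ and $T'_0 \lhd T'$,
and it is enough to prove $T_0 \approx T'_0$. If $t$ is a name, they are
equal. If $t$ is a sort or a product, they are two sorts. If
$t = \lambda x:C~u$, they are $(x:C) \ra D$ and $(x:C) \ra D'$, where
$D \approx D'$ by the induction hypothesis for $u$. If $t = u~v$, they are
$(v/x)D$ and $(v/x)D'$, where $(x:C) \ra D \approx (x:C') \ra D'$ by the
induction hypothesis for $u$. In both cases Lemma \ref{rel} concludes.
\end{proof}

\subsection{From a Large Context to a Small One}

The next lemma transfers a type from a large context to a small one, for a
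term already known to be typable in the small one. The outer abstractions are
moved to the context, so that the product $\Theta \ra V$ need not be
well-typed. This is what makes a structural induction possible.

\begin{lemma}[Key lemma]\label{key}
Let $\Delta \subseteq \Gamma$ be regular contexts. Assume that $t$ is typable
in $\Delta$ and that $\Gamma \vdash t:T$. Then there exist $\Theta$, $h$, and
$V$ such that
$$t \lra^* \lambda\Theta~h, \qquad \Delta,\Theta \vdash h:V, \qquad
\Theta \ra V \lhd T.$$
In particular, if $T$ is a sort, then $\Delta \vdash h:T$ for a reduct $h$ of
$t$.
\end{lemma}

\begin{proof}
The second statement follows from the first: if $T$ is a sort, then $\Theta$
is empty by Lemma \ref{rel}, and (conv) applies. We prove the first by
induction on $t$, for all $\Delta$, $\Gamma$, and $T$. By inversion in
$\Gamma$, we can assume $T = T_0$. Bound variables are chosen fresh for
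$\Gamma$.
\begin{itemize}
\item If $t$ is a sort or a name, then $\Delta \vdash t:T_0$. Indeed, a name
typable in $\Delta$ is declared there, with the same type as in $\Gamma$. We
take $\Theta$ empty, $h = t$, and $V = T_0$.

\item If $t = (x:C) \ra D$, then $\Gamma \vdash C:s_1$,
$\Gamma,x:C \vdash D:s_2$, and $T_0 = s_3$, with
$\langle s_1,s_2,s_3\rangle \in {\cal R}$. By inversion in $\Delta$, $C$ has a
sort in $\Delta$ and $D$ is typable in $\Delta,x:C$. The contexts
$(\Delta,x:C) \subseteq (\Gamma,x:C)$ are regular. The induction hypothesis
gives reducts $C'$ and $D'$ of $C$ and $D$, with $\Delta \vdash C':s_1$ and
$\Delta,x:C \vdash D':s_2$. By narrowing and (prod),
$\Delta \vdash (x:C') \ra D':s_3$. We take $\Theta$ empty,
$h = (x:C') \ra D'$, and $V = s_3$.

\item If $t = \lambda x:C~u$, then $T_0 = (x:C) \ra D$ and
$\Gamma,x:C \vdash u:D$. By inversion in $\Delta$, $u$ is typable in
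$\Delta,x:C$. The induction hypothesis gives $\Theta'$, $h$, and $V$ for $u$
and $D$. We take $\Theta = (x:C,\Theta')$ and the same $h$ and $V$.

\item If $t = u~v$, then $\Gamma \vdash u:(x:C) \ra D$ and $T_0 = (v/x)D$. By
inversion in $\Delta$, we have $\Delta \vdash u:(x:C_0) \ra D_0$ and
$\Delta \vdash v:C_0$. The induction hypothesis for $u$ gives
$$u \lra^* \lambda\Theta'~h', \qquad \Delta,\Theta' \vdash h':V', \qquad
\Theta' \ra V' \lhd (x:C) \ra D,$$
and, by (R1),
\begin{equation}\label{small}
\Delta \vdash \lambda\Theta'~h':(x:C_0) \ra D_0.
\end{equation}
\begin{itemize}
\item Assume that $\Theta'$ is empty. Then $V'$ has a reduct
$(x:C_1) \ra D_1$ with $D_1 \lhd D$. This reduct is a type of $\Delta$, so
$\Delta \vdash h':(x:C_1) \ra D_1$ and, by inversion, $C_1$ has a sort in
$\Delta$. By (\ref{small}) and Lemmas \ref{unique} and \ref{rel},
$C_0 \downarrow C_1$. Thus $\Delta \vdash v:C_1$ and
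$\Delta \vdash h'~v:(v/x)D_1$. As $(v/x)D_1 \lhd (v/x)D$, we take $\Theta$
empty, $h = h'~v$, and $V = (v/x)D_1$.

\item Otherwise, up to renaming, $\Theta' = (x:C_1,\Theta'')$, and
$\Theta'' \ra V' \lhd D$. By inversion of (\ref{small}), $C_1$ has a sort in
$\Delta$ and $(x:C_1) \ra E \lhd (x:C_0) \ra D_0$ for some $E$. So
$C_0 \downarrow C_1$ and $\Delta \vdash v:C_1$. We take
$\Theta = (v/x)\Theta''$, $h = (v/x)h'$, and $V = (v/x)V'$. Then
$t \lra^* (\lambda\Theta'~h')~v \lra \lambda\Theta~h$. By substitution,
$\Delta,\Theta \vdash h:V$ and $\Theta \ra V \lhd (v/x)D$. \qedhere
\end{itemize}
\end{itemize}
\end{proof}

\begin{lemma}[Changing the last sort]\label{last}
Let $\Delta \subseteq \Gamma$ be regular contexts. If $E$ is a type of
$\Delta$, $E \sqsubseteq F$, and $\Gamma \vdash F:s$, then
$\Delta \vdash F':s$ for a reduct $F'$ of $F$.
\end{lemma}

\begin{proof}
By induction on $F$. If $F$ is a sort, then by inversion it is the first
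component of an axiom, so it is typable in $\Delta$. If $F$ is not a sort and
$F = E$, it is typable in $\Delta$ too. In both cases Lemma \ref{key} applies.

Otherwise, $E = (x:C) \ra E_1$ and $F = (x:C) \ra F_1$, with
$E_1 \sqsubseteq F_1$. By inversion in $\Delta$, $C$ has a sort in $\Delta$
and $E_1$ is a type of $\Delta,x:C$. By inversion in $\Gamma$, we have
$\Gamma \vdash C:s_1$ and $\Gamma,x:C \vdash F_1:s_2$, with
$\langle s_1,s_2,s_3\rangle \in {\cal R}$ and $s_3 \lhd s$. Lemma \ref{key}
gives a reduct $C'$ of $C$ with $\Delta \vdash C':s_1$. The induction
hypothesis gives a reduct $F'_1$ of $F_1$ with $\Delta,x:C \vdash F'_1:s_2$.
By narrowing, (prod), and (conv), $\Delta \vdash (x:C') \ra F'_1:s$.
\end{proof}

\begin{lemma}[Raising]\label{raising}
Let $\Delta \subseteq \Gamma$ be regular contexts. If $\Delta \vdash t:A$,
$A \lhd T$, and $\Gamma \vdash T:s$, then $T$ has a reduct $T'$ such that
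$\Delta \vdash t:T'$ and $\Delta \vdash T':s$.
\end{lemma}

\begin{proof}
Take reducts $E \sqsubseteq F$ of $A$ and $T$. Then $E$ is a type of $\Delta$
and $\Gamma \vdash F:s$. Lemma \ref{last} gives a reduct $T'$ of $F$ with
$\Delta \vdash T':s$. We have $A \lhd T \lhd T'$ and $T$ is confluent, so
$A \lhd T'$ and (conv) applies in $\Delta$.
\end{proof}

\begin{theorem}[Strengthening]\label{strengthening}
Let $\Delta \subseteq \Gamma$ be regular contexts. If $\Gamma \vdash t:T$ and
$\Delta$ declares the names of $t$, then $\Delta \vdash t:T'$ for a reduct
$T'$ of $T$. If $\Delta$ also declares the names of $T$, then
$\Delta \vdash t:T$.
\end{theorem}

\begin{proof}
We prove the first statement by induction on $t$, for all $\Delta$, $\Gamma$,
and $T$. Note that $T' = T$ when $T$ is a sort. Let $T_0$ be given by
inversion. It is enough to find $A$ such that $\Delta \vdash t:A$ and
$A \lhd T_0$. Indeed, we then have $A \lhd T$, and we conclude by (conv) if
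$T$ is a sort and by Lemma \ref{raising} otherwise.
\begin{itemize}
\item If $t$ is a sort or a name, we take $A = T_0$.

\item If $t = (x:C) \ra D$, then $\Gamma \vdash C:s_1$,
$\Gamma,x:C \vdash D:s_2$, and $\langle s_1,s_2,T_0\rangle \in {\cal R}$. The
induction hypothesis gives $\Delta \vdash C:s_1$. So $\Delta,x:C$ is regular,
and the induction hypothesis gives $\Delta,x:C \vdash D:s_2$. We take
$A = T_0$ and use (prod).

\item If $t = \lambda x:C~u$, then $T_0 = (x:C) \ra D$, with
$\Gamma \vdash C:s_1$, $\Gamma,x:C \vdash D:s_2$, $\Gamma,x:C \vdash u:D$, and
$\langle s_1,s_2,s_3\rangle \in {\cal R}$. The induction hypothesis gives
$\Delta \vdash C:s_1$, and then $\Delta,x:C \vdash u:D_1$ for a reduct $D_1$
of $D$. As $D_1 \lhd D$, Lemma \ref{raising} gives a reduct $D_2$ of $D$ with
$\Delta,x:C \vdash u:D_2$ and $\Delta,x:C \vdash D_2:s_2$. We take
$A = (x:C) \ra D_2$ and use (abs).

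\item If $t = u~v$, then $\Gamma \vdash u:(x:C) \ra D$, $\Gamma \vdash v:C$,
and $T_0 = (v/x)D$. The induction hypothesis gives
$\Delta \vdash u:(x:C_1) \ra D_1$ and $\Delta \vdash v:C_2$, where $C_1$ and
$C_2$ are reducts of $C$ and $D_1$ is a reduct of $D$. As $C$ is a type of
$\Gamma$, $C_2 \downarrow C_1$. By inversion, $C_1$ has a sort in $\Delta$, so
$\Delta \vdash v:C_1$. We take $A = (v/x)D_1$ and use (app).
\end{itemize}
For the second statement, if $T$ is not a sort, then $\Gamma \vdash T:s$ for
some $s$. The first statement gives $\Delta \vdash T:s$, and (conv) leads from
$T'$ back to $T$.
\end{proof}

\section{Arbitrary Contexts}

\subsection{Safety and Stability}

In this subsection, the conversion is again arbitrary.

\begin{lemma}[Embedding]\label{embedding}
If $\Delta \vdash t:A$ and $\Delta \subseteq \Gamma$, then
$\Gamma \vdash' t:A$.
\end{lemma}

\begin{proof}
By induction on the height of the derivation, for all $\Gamma$. The rule
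(sort) becomes (sort') and (start) becomes (var'). For (weak), we use the
induction hypothesis for the first premise. The other rules are kept, after
renaming the bound variable so that it is fresh for $\Gamma$.
\end{proof}

\begin{definition}[Core]
A \emph{core} of $\Gamma$ is a well-formed context $\Delta \subseteq \Gamma$
such that, for each $n:B$ in $\Gamma$, if $B$ has a sort in $\Delta$ then
$n:B$ is in $\Delta$.
\end{definition}

\begin{lemma}\label{core}
Every context $\Gamma$ has a core, and a core of $\Gamma$ includes every
well-formed $\Delta' \subseteq \Gamma$.
\end{lemma}

\begin{proof}
Starting from the empty context, append declarations of $\Gamma$ as long as
this can be done while staying well-formed. The result is a core. Let $\Delta$
be any core. We prove $\Delta' \subseteq \Delta$ by induction on $\Delta'$. If
$\Delta' = (\Delta'',n:B)$, then $B$ has a sort in
$\Delta'' \subseteq \Delta$, hence in $\Delta$ by thinning. So $n:B$ is in
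$\Delta$.
\end{proof}

So the core is unique up to the order of its declarations and, by thinning,
this order does not affect the derivable judgements.

\begin{definition}[Safe, stable]
A context $\Gamma$ is \emph{safe} if $\Gamma \vdash' t:A$ implies
$\Delta \vdash t:A$ for some $\Delta \subseteq \Gamma$ or, equivalently, for a
core $\Delta$ of $\Gamma$.

A \emph{domain sort} is the first component of an element of ${\cal R}$. An
extension $\Delta,\Xi$ of $\Delta$ is \emph{local} if the type of each
declaration of $\Xi$ has a domain sort in the context to its left. A
well-formed context $\Delta$ is \emph{stable} if every term whose names are
declared in $\Delta$, and which has a sort in a local extension of $\Delta$,
has a sort in $\Delta$.
\end{definition}

Recall that a system is \emph{semi-full} \cite{JMP} if, for every domain sort
$s_1$ and every sort $s_2$, there is an $s_3$ with
$\langle s_1,s_2,s_3\rangle \in {\cal R}$.

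\begin{theorem}[Criterion]\label{criterion}
Let $\Delta$ be well-formed. If $\Delta$ is stable, then every context with
core $\Delta$ is safe. In a semi-full system, the converse holds.
\end{theorem}

\begin{proof}
Let $\Delta$ be a stable core of $\Gamma$. We prove the following, by
induction on the derivation in $\T'$: if $\Gamma,\Xi \vdash' t:A$, no variable
declared in $\Xi$ is free in a type of $\Gamma$, and $\Delta,\Xi$ is a local
extension of $\Delta$, then $\Delta,\Xi \vdash t:A$. Safety is the case where
$\Xi$ is empty.
\begin{itemize}
\item For (sort'), we use Lemma \ref{basic}.
\item For (var'), applied to $n:A$, it is enough, by Lemma \ref{basic}, to
show that $n:A$ is in $\Delta,\Xi$. If it is not in $\Xi$, then it is in
$\Gamma$, so $A$ contains no variable declared in $\Xi$. The induction
hypothesis gives $\Delta,\Xi \vdash A:s$. Thus $\Delta$ declares the names of
$A$ and, by stability, $A$ has a sort in $\Delta$. As $\Delta$ is a core, it
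contains $n:A$.
\item For (prod) and (abs), with bound variable $x:C$, the induction
hypothesis for the first premise gives $\Delta,\Xi \vdash C:s_1$, where $s_1$
is a domain sort. So $\Delta,\Xi,x:C$ is a local extension. As $x$ is fresh
for $\Gamma$, the induction hypothesis applies to the other premises, and we
use the same rule in $\T$.
\item For (app) and (conv), we use the induction hypothesis and the same rule
in $\T$.
\end{itemize}
Conversely, assume that the system is semi-full and $\Delta$ is not stable.
Take a term $B$, with names declared in $\Delta$, that has a sort in a local
extension $\Delta,\Xi$ but none in $\Delta$. Let $\Gamma = (\Delta,y:B)$, with
$y$ a fresh variable. Then $\Delta$ is a core of $\Gamma$. By Lemma
\ref{embedding} and (var'), $\Gamma,\Xi \vdash' y:B$. By semi-fullness and
(prod), for each splitting $\Xi = (\Xi_1,\Xi_2)$, the term $\Xi_2 \ra B$ has a
sort in $\Delta,\Xi_1$. So Lemma \ref{embedding} provides the premises needed
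to apply (abs) repeatedly, and $\Gamma \vdash' \lambda\Xi~y:\Xi \ra B$. As
$\Delta$ does not declare $y$, $\Gamma$ is not safe.
\end{proof}

\subsection{The Main Theorem}

We write $\Xi_{t,A}$ for the least subsequence of $\Xi$ that contains each
declaration of $\Xi$ whose variable is free in $t$, in $A$, or in a type of
$\Xi_{t,A}$.

\begin{theorem}\label{main}
Let $\Gamma$ be any context and $\Sigma$ a core of its signature. Assume that
$\Sigma$ is regular. Then $\Gamma$ has a core of the form $\Sigma,\Xi$ and,
for all $t$ and $A$,
$$\Gamma \vdash' t:A
\quad\Longleftrightarrow\quad \Sigma,\Xi \vdash t:A
\quad\Longleftrightarrow\quad \Sigma,\Xi_{t,A} \vdash t:A.$$
Moreover, if $\Delta \subseteq \Gamma$ and $\Delta \vdash t:A$, then
$\Xi_{t,A} \subseteq \Delta \subseteq (\Sigma,\Xi)$.
\end{theorem}

\begin{proof}
Append to $\Sigma$ declarations of variables of $\Gamma$ as long as this can
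be done while staying well-formed. The result $\Sigma,\Xi$ is regular. Let
$c:B$ be a declaration of a constant in $\Gamma$, such that $B$ has a sort in
$\Sigma,\Xi$. As $B$ has no free variables, it has a sort in $\Sigma$ by
Theorem \ref{strengthening}, so $c:B$ is in $\Sigma$. Hence $\Sigma,\Xi$ is a
core of $\Gamma$. It is stable by Theorem \ref{strengthening}. By Theorem
\ref{criterion}, the first judgement implies the second.

Assume the second. We show, by induction on $\Theta$, that $\Sigma,\Theta$ is
well-formed for each prefix $\Theta$ of $\Xi_{t,A}$. Let $y:B$ be the
declaration that follows $\Theta$. The free variables of $B$ are declared
before $y$ in $\Xi$, and they are declared in $\Xi_{t,A}$, so they are
declared in $\Theta$. The term $B$ has a sort in $\Sigma,\Xi$, and
$\Sigma,\Theta$ is regular. By Theorem \ref{strengthening}, $B$ has a sort in
$\Sigma,\Theta$, as required. So $\Sigma,\Xi_{t,A}$ is regular, and Theorem
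\ref{strengthening} gives the third judgement. The third implies the first by
Lemma \ref{embedding}.

Finally, if $\Delta \vdash t:A$, then $\Delta$ declares the names of $t$, of
$A$, and of its own types. If moreover $\Delta \subseteq \Gamma$, this gives
$\Xi_{t,A} \subseteq \Delta$. The other inclusion is Lemma \ref{core}.
\end{proof}

With Lemma \ref{sufficient}, we obtain the following.

\begin{corollary}\label{cor}
Take any ${\cal S}$, ${\cal A}$, ${\cal R}$, and $\leq$, a set of computation
rules, and the standard conversion. If these rules are confluent together with
$\beta$ and preserve typing over a core of the signature of $\Gamma$, then the
conclusions of Theorem \ref{main} hold, and $\Gamma$ is safe. In particular,
without computation rules, every context is safe.
\end{corollary}

Below, we use the fact that left-linear, non-overlapping rules, whose
left-hand sides are built from constants and unapplied variables, are
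confluent together with $\beta$. Indeed, they form with $\beta$ an orthogonal
combinatory reduction system \cite{KOR}.

\begin{example}
The signature that motivates \cite{Dowek} is $\nat:*$, $a:\nat$, $b:\nat$,
$P:\nat \ra *$, $Q:(P~a) \ra *$, $e:(P~b)$, $h:(Q~e)$, $c:\nat$, with the
rules $a \lra c$ and $b \lra c$. In the $\lambda\Pi$-calculus modulo these
rules, it is well-formed, and the rules are confluent and preserve typing. So
every context formed with these declarations and with arbitrary declarations
of variables, in any order, is safe.
\end{example}

\begin{example}
Represent a definition of a constant $c$, with a closed body $u$ and a closed
type $A$, by the declaration $c:(\lambda z:A~A)~u$ and the rule $c \lra u$.
Take any finite set of definitions of distinct constants, possibly ill-typed
or circular, and no other rules. Reduction is confluent. If $c$ is in the core
$\Sigma$ of the signature, two inversions give $\Sigma \vdash u:A$. So $u$ has
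the declared type of $c$, and the rule preserves typing over $\Sigma$. If $c$
is not in $\Sigma$, the rule does so vacuously. Hence every context that
contains these declarations is safe, although conversion may unfold
definitions that have never been checked.
\end{example}

\section{Two Unsafe Sets of Rules}\label{sec:counter}

We now show that neither hypothesis of Corollary \ref{cor} can be dropped. We
work in the $\lambda\Pi$-calculus: the sorts are $*$ and $\Box$, the axiom is
$\langle *,\Box\rangle$, the product rules are $\langle *,*,*\rangle$ and
$\langle *,\Box,\Box\rangle$, and $\leq$ is equality. Let $\Sigma$ be the
well-formed signature
$$\void:*,\quad \nat:*,\quad 0:\nat,\quad F:*,\quad f:F,\quad Q:\nat \ra *,$$
$$P:\void \ra \nat \ra *,\quad G:\void \ra *,\quad
H:\void \ra \void \ra \nat \ra *$$
We consider two sets of rules. The first uses an undeclared constant $K$,
which we remove from the language when working with the second.
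$$\begin{array}{l@{\qquad\qquad}l}
{\cal E}_1 & {\cal E}_2\\[3pt]
G~z \lra F & G~z \lra F\\
F \lra (w:\nat) \ra K~w & G~z \lra (w:\nat) \ra P~z~w\\
P~z~w \lra K~w & H~z~z'~w \lra P~z~w\\
H~z~z'~w \lra K~w & H~z~z'~w \lra P~z'~w\\
K~0 \lra \nat & P~z~0 \lra \nat
\end{array}$$
Let $\equiv_1$ and $\equiv_2$ be the corresponding standard conversions.

\begin{lemma}\label{two}
The rules ${\cal E}_1$ are confluent together with $\beta$. The relations
$\equiv_1$ and $\equiv_2$ agree on the terms without $K$. With ${\cal E}_2$,
the property {\rm (R1)} holds in the extensions of $\Sigma$.
\end{lemma}

\begin{proof}
The rules ${\cal E}_1$ are left-linear and non-overlapping, which gives
confluence. The two sides of each rule of ${\cal E}_2$ have a common
${\cal E}_1$-reduct, so $\equiv_2$ is included in $\equiv_1$. Conversely,
replace $K$ with $(P~*)$. We have
$$P~z~w \equiv_2 H~z~{*}~w \equiv_2 P~{*}~w
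\qquad\mbox{and}\qquad
F \equiv_2 G~{*} \equiv_2 (w:\nat) \ra P~{*}~w,$$
so the two sides of each rule of ${\cal E}_1$ become related by $\equiv_2$.
The replacement preserves $\beta$-steps and fixes the terms without $K$. This
proves the second statement.

By confluence, two products related by $\equiv_1$ have related components.
The same therefore holds for $\equiv_2$. So, if an instance of a left-hand
side of ${\cal E}_2$ has a type $T$, inversion shows that its arguments have
the types prescribed by $\Sigma$ and that $* \equiv_2 T$. The right-hand side
then has the type $*$, hence the type $T$. Lemma \ref{sufficient} gives (R1).
\end{proof}

As $K$ is not declared, both sets of rules give the same judgements in the
extensions of $\Sigma$. In particular, $\beta$-reduction preserves these
judgements.

\begin{lemma}\label{untypable}
The term $(f~0)$ is not typable in $\Sigma$.
\end{lemma}

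\begin{proof}
Replace $F$ with $\nat \ra \nat$, $G$ with $\lambda z:\void~(\nat \ra \nat)$,
$P$ with $\lambda z:\void~\lambda w:\nat~\nat$, and $H$ with
$\lambda z:\void~\lambda z':\void~\lambda w:\nat~\nat$. These terms have the
types of the constants they replace, and each rule of ${\cal E}_2$ becomes a
$\beta$-conversion. So, by induction on derivations, a judgement derivable in
$\Sigma,w:\nat$ becomes a judgement of the $\lambda\Pi$-calculus without
computation rules, in the context
$$\void:*,\quad \nat:*,\quad 0:\nat,\quad f:\nat \ra \nat,\quad
Q:\nat \ra *,\quad w:\nat$$
This calculus is strongly normalizing \cite[Section 5.3]{Barendregt}. As the
replacement maps $\beta$-steps to $\beta$-steps, every term typable in
$\Sigma,w:\nat$ has a $\beta$-normal form. Moreover, in the context above, a
typable normal term is a sort, a product, an abstraction, or a name applied to
arguments. Its type is convertible to a sort, a product, or $\nat$, and never
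to $\void$. Hence no term has the type $\void$ in $\Sigma,w:\nat$.

Assume now that $(f~0)$ is typable in $\Sigma$. By inversion,
$F \equiv_1 (w:A) \ra B$, where this product has a sort in $\Sigma$. So
$A \equiv_1 \nat$ and $B \equiv_1 K~w$. By inversion and narrowing, $B$ has a
sort in $\Sigma,w:\nat$, and we can take $B$ to be $\beta$-normal. As $(K~w)$
is irreducible, $B$ reduces to it by $\beta$ and ${\cal E}_1$.

Write $B = h~u_1 \dots u_k$, where $h$ is not an application. The head $h$ is
not $K$, and if it is an abstraction then $k = 0$. A reduction can turn a head
$G$ into $F$, and $F$ into a product, but a product remains a product. Apart
from these, only the heads $P$ and $H$ can be rewritten. As the head must
become $K$, it follows that $h$ is $P$ or $H$ and that $k \geq 1$. By
inversion, $u_1$ has the type $\void$ in $\Sigma,w:\nat$, a contradiction.
\end{proof}

\begin{theorem}
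The context $\Gamma = (\Sigma,~y:Q~(f~0))$ is not safe, either with the
confluent rules ${\cal E}_1$ or with the type-preserving rules ${\cal E}_2$.
\end{theorem}

\begin{proof}
In $\Sigma,x:\void$, the product $(w:\nat) \ra P~x~w$ has the sort $*$ and is
convertible to $F$. So $(f~0)$ has the type $(P~x~0)$, hence the type $\nat$,
and $\Sigma,x:\void \vdash Q~(f~0):*$. By Lemma \ref{embedding}, (var'), and
(abs),
$$\Gamma \vdash' \lambda x:\void~y:\void \ra Q~(f~0).$$
By Lemma \ref{untypable} and inversion, $Q~(f~0)$ has no sort in $\Sigma$. So
$\Sigma$ is a core of $\Gamma$. As it does not declare $y$, no context
included in $\Gamma$ derives this judgement in $\T$.
\end{proof}

\end{document}
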